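# Shape Control of Planar Layer Jamming-based Continuum Robots with One Tendon Pair at High Pressure or Low Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tendon pair applies the same bending moment all along a uniform continuum robot, and existing controllers accordingly regulate it to circular arcs. We show that the friction of a layer jamming sheath removes this restriction, provided that the tendon can be vibrated without a prescribed bound on force or frequency. For the planar rigid-link model with LuGre friction of Fan, Yi and Liu, with any number of joints, any locked shape can be steered exactly to any other at every sufficiently high constant pressure. For a geometrically exact planar rod with rotary inertia and with Coulomb and viscous friction, the friction becomes a distributed actuator in the limit of small inertia or high pressure. We give a condition under which a sampled feedback tracks a prescribed motion of the entire rod in this limit, and we prove that it is necessary for inputs of moderate energy. Consequently, every shape that the sheath holds with a margin can be approximately reached and kept, if the pressure may be raised temporarily. The thresholds depend on the task and are not computed.

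## I. Introduction

### A. Background and Related Work

Layer jamming (LJ) stiffens a continuum robot by pressing overlapping flaps together with a vacuum [3]. The resulting friction can preserve a bent shape after the tendons are released, which is called *shape locking* [4]. Fan, Yi and Liu [1] described both effects by coupling a rigid-link model to LuGre friction [5], and posed the problem of regulating configuration and stiffness independently.

Their controller, like its jamming-free predecessor [2], addresses only *homogeneous* configurations, in which all joint angles are equal. Without friction, these are the only equilibria that the tendon can produce. Yet [1] also observes that, with friction, an arbitrary configuration is an equilibrium for a suitable friction state. The robot can therefore hold an $n$-dimensional family of shapes, while the controller addresses a one-dimensional family. For an actual continuum the gap is infinite-dimensional.

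Gaps of this kind have been narrowed by special hardware, such as sectional clutches [6], bistable elements [7], and tendon routings designed for hysteresis [8]. On the theoretical side, approximate controllability with one input is available for linear beams [9], whereas the recent controllability results for Cosserat beams in [10] assume distributed actuation. We know of no earlier proof that one scalar input controls the entire shape of a rod at large deflection.

We study two problems for a uniform robot with one tendon pair and one vacuum chamber.

- **P1** *Shape assignment:* Which locked shapes can be reached in the model of [1], and does the stiffness remain adjustable?
- **P2** *Control of the continuum:* Which motions and locked shapes can be produced when the robot is modeled as a rod?

The closest earlier idea comes from parts feeding. Reznik and Canny [11] and Vose, Umbanhowar and Lynch [12] used one vibrating rigid plate to create spatially varying friction fields. That plate has several directly driven degrees of freedom, and the parts do not interact. Here there is one input, and the vibration must travel through the body whose friction it is meant to control.

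We also draw on dither [13], flat outputs [14], Fattorini's spectral approach to approximate controllability [15], and sliding-mode feedback [16]. The drift of the LuGre model under small oscillations is known and is often regarded as a modeling defect [17]. Our solution of P1 uses this drift. Our solution of P2 holds for friction with true sticking.

### B. Contributions

1. For the planar model of [1], with a potential that stays bounded as the pressure grows, any locked shape can be steered exactly to any other at every sufficiently high constant pressure (Proposition 6). No genericity condition on the masses or lengths is needed.
2. For a planar rod with rotary inertia, Coulomb friction and viscous friction, we characterize the motions that inputs of moderate energy can produce as the normalized inertia tends to zero. They are the motions of a massless rod with the same tendon and a *distributed actuator* bounded by the friction level (Propositions 7 and 8). A sampled feedback with finitely many waveforms realizes them.
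3. We deduce that every strictly lockable shape of the rod can be approximately reached and kept with the tendons released. This holds at fixed pressure for light rods whose elasticity dominates gravity. It holds for a rod of any mass, starting from bounded curvature, if the pressure can be raised enough for a finite time (Proposition 9).

### C. Paper Organization and Notation

*Organization.* Section II introduces the two models. Section III analyzes the two phenomena on which the design rests. Section IV contains the main results, and Section V concludes.

*Notation.* We write $|\cdot|$ for the Euclidean norm. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2=L^2(0,1)$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ to $L^1$, $L^\infty$. The vector of ones and the constant function one are both denoted by $\mathbf 1$. We set
$$(\mathcal Ix)(s)=\int_0^s x,\qquad (\mathcal I^*x)(s)=\int_s^1x .$$
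The set-valued sign satisfies $\operatorname{Sign}(0)=[-1,1]$. Positive constants $c,C$ may change from line to line.

## II. Dynamic Modeling

### A. Rigid-link Model with LuGre Friction

In Euler–Lagrange form, the model of [1] is
$$
\begin{aligned}
&M(q)\ddot q+\mathcal C(q,\dot q)\dot q+\nabla U(q)+\phi\,(\sigma_0z+\sigma_1\dot z+\sigma_2\dot q)=\tau\mathbf 1,\\
&\dot z_i=\dot q_i-\sigma_0\frac{|\dot q_i|}{\rho(\dot q_i)}z_i,\qquad \rho(v)=\mu_C+(\mu_S-\mu_C)e^{-|v/v_s|^{\sigma_3}} .
\end{aligned}\tag{1}
$$
Here $q\in\mathbb R^n$ collects the joint angles, $z\in\mathbb R^n$ collects the bristle deflections, and $\mathcal C$ is the Coriolis matrix. The input $\tau\in\mathbb R$ is the net moment of the antagonistic tendons. The factor $\phi>0$ increases with the vacuum, and we call it the *pressure level*. All coefficients are positive, $\mu_S\ge\mu_C$, and we put $\sigma=\sigma_1+\sigma_2$. We use only the equations of [1], and none of its stability statements.

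**Assumption 1.**

(a) The robot is a planar serial chain. That is, with $\theta_k=q_1+\dots+q_k$,
$$\dot q^\top M(q)\dot q=\sum_{k,l}b_{kl}\cos(\theta_k-\theta_l)\dot\theta_k\dot\theta_l$$
for a constant positive definite matrix $(b_{kl})$.

(b) The potential $U$ is $C^2$. It may depend on $\phi$, but $\nabla U$ and $\nabla^2U$ are bounded on compact sets uniformly in $\phi$.

Part (a) covers the lumped-mass chain of [1], [2]. Part (b) covers their potential $\alpha_1(1-\cos\theta_n)+\frac12\alpha_2|q|^2$ whenever $\alpha_2$ is a bounded function of the pressure.

For $\tau=0$, the state with $\dot q=0$ and $z=-\nabla U(q)/(\sigma_0\phi)$ is an equilibrium, which we call the *locked state at $q$*. The permanent deformation is measured by the *slip* $\xi=q-z$, which obeys
$$\dot\xi_i=\sigma_0|\dot q_i|z_i/\rho(\dot q_i).\tag{2}$$

### B. Rod Model with Coulomb Friction

Consider an inextensible, unshearable planar rod of unit length [18], clamped at $s=0$ and free at $s=1$. Now $q(t)\in L^2$ is the curvature and $\theta=\mathcal Iq$ is the tangent angle. We write $v=\dot q$ and $\omega=\mathcal Iv$. The mass density is $m$, and the rotary inertia density is $mj$ with $j>0$.

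The kinetic energy is $mE$, where
$$E=\frac j2\|\omega\|^2+\frac12\int_0^1\Big|\int_0^s e^{\mathrm i\theta}\omega\Big|^2ds=\frac12\langle\mathcal M_\theta\omega,\omega\rangle .$$
Its Euler–Lagrange expression is $m[\mathcal M_\theta\dot\omega+Q_\theta(\omega)]$, with $\mathcal M_\theta=j+\mathcal K_\theta$ and
$$
\begin{aligned}
(\mathcal K_\theta\omega)(s)&=\int_0^1(1-\max(s,r))\cos(\theta(s)-\theta(r))\,\omega(r)\,dr,\\
Q_\theta(\omega)(s)&=\int_0^1(1-\max(s,r))\sin(\theta(s)-\theta(r))\,\omega(r)^2\,dr .
\end{aligned}
$$

The potential energy is $\alpha_1G(q)+\frac12\alpha_2\|q\|^2$ with $\alpha_1,\alpha_2\ge0$. Here $G(q)=\int(1-\cos\theta)\,d\nu$ for a fixed positive measure $\nu$ on $[0,1]$ of mass at most one. A hanging rod has $d\nu=(1-s)ds$, and a Dirac mass at the tip gives the potential of [1].

The friction moment is $\phi(\sigma_2v+\mu_C\operatorname{Sign}v)$. This is the steady sliding law of (1) with $\mu_S=\mu_C$, completed by sticking at $v=0$.

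We measure time in the unit $\sigma_2/\mu_C$, which is independent of the pressure, and divide the moment balance by $\phi\mu_C$. This gives
$$\varepsilon\,\mathcal I^*[\mathcal M_\theta\dot\omega+Q_\theta(\omega)]+v+F+\nabla V(q)=u\mathbf 1,\qquad F\in\operatorname{Sign}(v),\tag{3}$$
where
$$V=a_1G+\tfrac12a_2\|q\|^2,\qquad a_i=\frac{\alpha_i}{\phi\mu_C},\qquad u=\frac{\tau}{\phi\mu_C},\qquad \varepsilon=\frac{m\mu_C}{\phi\,\sigma_2^2}.\tag{4}$$
Thus $\varepsilon$ is small when the rod is light or the pressure is high.

We record some elementary facts. Since $\nabla G(q)(s)=\int_{[s,1]}\sin\theta\,d\nu$,
$$\|\nabla G(q)\|_\infty\le1,\qquad \|\nabla G(q)-\nabla G(\bar q)\|_\infty\le\|q-\bar q\|_1 .\tag{5}$$
The kernels give
$$j\le\mathcal M_\theta\le j+1,\quad \|\mathcal M_\theta-\mathcal M_{\bar\theta}\|\le2\|\theta-\bar\theta\|_\infty,\quad \|\dot{\mathcal M}_\theta\|\le2\|\omega\|,\quad\|Q_\theta(\omega)\|\le\|\omega\|^2,\tag{6}$$
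as well as $\langle\dot{\mathcal M}_\theta\omega,\omega\rangle=2\langle Q_\theta(\omega),\omega\rangle$. Hence
$$\varepsilon\dot E+\|v\|^2+\|v\|_1=\langle u\mathbf 1-\nabla V(q),v\rangle,\qquad \tfrac12\|v\|^2\ge\frac{E}{j+1}.\tag{7}$$
Integration by parts in time gives
$$\Big\|\int_{t}^{t'}[\mathcal M_\theta\dot\omega+Q_\theta(\omega)]\Big\|\le(j+1)\big(\|\omega(t)\|+\|\omega(t')\|\big)+3\int_t^{t'}\|\omega\|^2.\tag{8}$$

**Proposition 1** (*Well-posedness*). *For $q(0),v(0)\in L^2$ and piecewise $C^1$ input $u$, equation (3) has a unique global solution with $v\in L^\infty_{\rm loc}([0,\infty);L^2)$ and $\dot\omega\in L^2_{\rm loc}([0,\infty);L^2)$.*

*Proof.* It suffices to treat an interval $[0,T]$ on which $u$ is $C^1$. Project (3) onto step functions with $k$ equal cells, and replace $F$ by $F_k=v/(v^2+k^{-2})^{1/2}$. Testing with $v$ bounds $E$, $\int\|v\|^2$ and $\|q\|$ uniformly in $k$. Testing with $\dot v$ then gives
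$$\varepsilon j\|\dot\omega\|^2+\frac d{dt}\Big[\tfrac12\|v\|^2+\int_0^1(v^2+k^{-2})^{1/2}ds+\langle\nabla V-u\mathbf 1,v\rangle\Big]\le C(1+\|\dot\omega\|+\|v\|^2).$$
This bounds $\sup\|v\|$ and $\int\|\dot\omega\|^2$.

Along a subsequence, the approximations $\theta_k,\omega_k$ converge uniformly, and $v_k,\dot\omega_k,F_k$ converge weakly. The limit satisfies the equation in (3) with $|F|\le1$. Compare its energy identity with those of the approximations. Weak lower semicontinuity and $F_kv_k\ge|v_k|-1/k$ yield
$$\int_0^T\langle F,v\rangle\ge\limsup_k\int_0^T\langle F_k,v_k\rangle\ge\int_0^T\|v\|_1 .$$
Thus $F\in\operatorname{Sign}(v)$.

For two solutions, test the difference of their equations with $v_1-v_2$, and set
$$Y=\varepsilon\langle\mathcal M_{\theta_1}(\omega_1-\omega_2),\omega_1-\omega_2\rangle+\|q_1-q_2\|^2 .$$
Monotonicity of $\operatorname{Sign}$, (5), (6) and the local Lipschitz continuity of $Q$ give $\dot Y\le C(1+\|\dot\omega_2\|)Y$. Gronwall's inequality proves uniqueness. ∎

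## III. Key Phenomena in LJ-based Continuum Robots

### A. Phenomenon 1: Shape Locking

We need locking estimates with explicit dependence on $\phi$ and $\varepsilon$. We begin with the chain.

**Proposition 2.** *Under Assumption 1, fix a compact set $X\subset\mathbb R^n$ and $K>0$. There are $c,C>0$ such that, for all large $\phi$, every solution of (1) with $\tau=0$, $q(0)\in X$ and $|\dot q(0)|+\phi|z(0)|\le K$ satisfies*
$$|\dot q|+|\sigma_0\phi z+\nabla U(q)|\le Ce^{-ct},\qquad\int_0^\infty|\dot q|\le\frac C\phi,\qquad\int_0^\infty|\dot\xi|\le\frac C{\phi^2}.$$
*In particular, it converges exponentially to a locked state that depends continuously on the initial state.*

*Proof.* Write $v=\dot q$, $|v|_M=(v^\top Mv)^{1/2}$ and $f=\sigma_0\phi z+\nabla U$. Work on the maximal interval on which $\operatorname{dist}(q,X)<1$ and $|v|+\phi|z|<\sqrt\phi$. There $\dot z=v+O(\phi^{-1/2}|v|)$, so
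$$\frac d{dt}(Mv)=-f-\phi\sigma v+O(\sqrt\phi\,|v|),\qquad \dot f=\sigma_0\phi v+O(\sqrt\phi\,|v|).$$
The terms of order $\phi$ cancel in the derivative of $g=f+(\sigma_0/\sigma)Mv$. For large $\phi$ we obtain, almost everywhere,
$$\frac d{dt}|g|\le-\frac{\sigma_0}\sigma|g|+C\sqrt\phi\,|v|_M,\qquad\frac d{dt}|v|_M\le c_1|g|-c_2\phi|v|_M,$$
with $c_1,c_2>0$ independent of $\phi$. Hence $L=|g|+\frac{\sigma_0}{2\sigma c_1}|v|_M$ satisfies
$$\dot L\le-c\,(|g|+\phi|v|_M),\qquad L(0)\le C .$$

This proves the first two estimates on the maximal interval. They imply $|v|+\phi|z|\le C$ and $|q-q(0)|\le C/\phi$, so the interval is $[0,\infty)$ for large $\phi$. The third estimate follows from (2). The limit is continuous in the initial state because (1) is locally Lipschitz and the convergence is uniform. ∎

**Definition 1** (*Lockable shape*). A shape $q_\star$ of the rod is *lockable* if $\|\nabla V(q_\star)\|_\infty\le1$, and *strictly lockable* if the inequality is strict.

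The lockable shapes are exactly the equilibria of (3) with $u=0$.

**Proposition 3.** *Consider (3) with $u=0$. Let $q_\star$ be lockable, and set $e=q-q_\star$ and $W=\varepsilon E+\|e\|^2$.*

*(a) Suppose that $a_2>0$ and $\beta=1-\|\nabla V(q_\star)\|_\infty>0$. There are $c,C$, depending only on $a_1,a_2,\beta$, such that $W(0)\le c$ implies*
$$W(t)+\int_0^t\|v\|_1\le CW(0)\qquad\text{for all }t\ge0 .$$
*In particular, $q(t)$ converges in $L^1$.*

*(b) If $a_1,a_2\le\Lambda$, then $E(1)+\|e(1)\|^2\le CW(0)$, where $C$ depends only on $\Lambda$ and $j$.*

*Proof.* (a) Let $D=V(q)-V(q_\star)-\langle\nabla V(q_\star),e\rangle$. By (5) and (7),
$$\big|D-\tfrac12a_2\|e\|^2\big|\le\tfrac12a_1\|e\|_1^2,\qquad \frac d{dt}(\varepsilon E+D)\le-\beta\|v\|_1 .$$
With $\ell(t)=\int_0^t\|v\|_1$ we have $\|e\|_1\le\|e(0)\|+\ell$, and therefore
$$\varepsilon E+\tfrac12a_2\|e\|^2+\beta\ell\le CW(0)+a_1\ell^2 .$$
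The last term can be absorbed while $a_1\ell\le\beta/2$. For small $W(0)$, continuity shows that this inequality persists.

(b) By (5) and (7), $\varepsilon\dot E+\frac12\|v\|^2\le2\Lambda^2\|e\|^2$. Hence $\dot W\le(2\Lambda^2+2)W$, and
$$\varepsilon\dot E+\frac{E}{j+1}\le CW(0)\quad\text{on }[0,1].$$
Integrate, and use $e^{-1/(\varepsilon(j+1))}\le\varepsilon(j+1)$. ∎

### B. Phenomenon 2: Selective Slip under Vibration

Because of inertia, different parts of the robot respond differently to a fast tendon input. Friction converts these transient differences into permanent ones.

For the chain at a configuration $q$, define the polynomials
$$\Delta(\lambda)=\det(\lambda M(q)+\sigma I_n),\qquad N(\lambda)=\operatorname{adj}(\lambda M(q)+\sigma I_n)\mathbf 1 .$$
Let $\partial$ denote differentiation. For $\psi\in C_c^\infty(\mathbb R)$, the compactly supported functions
$$y=N(\partial)\psi,\qquad w=\partial\Delta(\partial)\psi\qquad\text{satisfy}\qquad M(q)y''+\sigma y'=w\mathbf 1 .\tag{9}$$
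In view of (2), we associate with this oscillation the slip vector
$$J_i(q,\psi)=\frac{\sigma_0}{\mu_C}\int_{\mathbb R}y_i|y_i'| .\tag{10}$$
Let $\mathcal J(q)=\{J(q,\psi):\psi\in C_c^\infty(\mathbb R)\}$. Let $\mathcal G$ be the open set of configurations at which the entries of $M(q)\mathbf 1$ are pairwise distinct.

**Proposition 4.** *Under Assumption 1,*
$$\mathcal J(q)=\{x\in\mathbb R^n:\ x_i=x_k\text{ whenever }N_i=N_k\}.$$
*In particular, $\mathbb R\mathbf 1\subset\mathcal J(q)$ for every $q$, and $\mathcal J(q)=\mathbb R^n$ for $q\in\mathcal G$. Moreover, on every line parallel to $\mathbf 1$, the points outside $\mathcal G$ form a discrete set.*

*Proof.* The functional $J$ is invariant under translations of $\psi$, is additive over disjoint supports, and satisfies $J(q,h\psi)=h|h|J(q,\psi)$. So $\mathcal J(q)$ is a linear subspace, and it is clearly contained in the stated one.

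Suppose that it is smaller. Then there is a relation $\sum_{i\in A}\ell_iJ_i(q,\cdot)\equiv0$ in which $A\ne\emptyset$, all $\ell_i\ne0$, and the polynomials $N_i$, $i\in A$, are distinct. Choose $k\in A$ for which $N_k$ has maximal degree. Since $N_i(0)=\sigma^{n-1}$ for every $i$, the polynomial $N_k$ divides none of the other $N_i$, $i\in A$.

A real vector space is not a finite union of proper subspaces. Hence there is a function $\psi_0$ with
$$N_k(\partial)\psi_0=0,\qquad N_i(\partial)\psi_0\not\equiv0\quad(i\in A\setminus\{k\}).$$
The latter functions are analytic. They are nonconstant, because they belong to $\ker N_k(\partial)$, which contains no nonzero constant.

Take $\psi\in C_c^\infty(\mathbb R)$ equal to $\psi_0+1$ on $(0,1)$. On this interval $y_k=\sigma^{n-1}$, while $y_i'$ has only isolated zeros for the other $i\in A$. Let $0\ne\chi\in C_c^\infty(0,1)$. By dominated convergence, for $i\in A$,
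$$\lim_{h\downarrow0}\frac{J_i(q,\psi+h\chi)+J_i(q,\psi-h\chi)-2J_i(q,\psi)}h=\begin{cases}\dfrac{2\sigma_0\sigma^{n-1}}{\mu_C}\displaystyle\int|\partial N_k(\partial)\chi|,&i=k,\\[2mm]0,&i\ne k.\end{cases}$$
The first value is positive, since a nonzero constant-coefficient operator is injective on $C_c^\infty$. This contradicts the relation.

Next,
$$N(\lambda)=\sigma^{-1}\Delta(\lambda)\big[\mathbf 1-\lambda\sigma^{-1}M\mathbf 1+O(\lambda^2)\big],$$
so the $N_i$ are distinct on $\mathcal G$. Finally,
$$(M(q+t\mathbf 1)\mathbf 1)_i=\sum_{k\ge i}\sum_l l\,b_{kl}\cos\big(\theta_k-\theta_l+(k-l)t\big).$$
The mean over $t\in[0,2\pi]$ is $\sum_{k\ge i}k\,b_{kk}$, which strictly decreases with $i$. The difference of any two entries is thus a nonzero trigonometric polynomial in $t$. ∎

For the rod, the tendon can impose any pattern of sliding directions on most of the body for most of the time. This holds at every shape.

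**Proposition 5.** *Let $\bar\theta=\mathcal I\bar q$ with $\bar q\in L^2$, let $S:[0,1]\to\{-1,1\}$ be measurable, and let $\eta\in(0,1)$. There are $P>0$ and smooth $P$-periodic functions $w:\mathbb R\to\mathbb R$ and $y:\mathbb R\to L^2$ such that $w$ has zero mean,*
$$\mathcal I^*\mathcal M_{\bar\theta}\mathcal I\,y'+y=w\mathbf 1,\tag{11}$$
*and $S(s)\,y(s,t)\ge1$ on $[0,1]\times[0,P]$ outside a set of measure at most $\eta P$.*

*Proof.* The operator $\mathcal I^*\mathcal M_{\bar\theta}\mathcal I$ is compact, positive and injective. Its inverse $B$ is self-adjoint, and $B\ge1/(j+1)$. Define
$$\mathcal Z=\{x\in L^2:\langle x,e^{-Bt}\mathbf 1\rangle=0\text{ for all }t\ge0\}.$$

*Step 1: $\mathcal Z$ is finite-dimensional.* This closed subspace is invariant under $e^{-B}$. It therefore has an orthogonal basis of eigenvectors of $B$, each orthogonal to $\mathbf 1$.

Let $Bx=\lambda x$ be one of them, and set $\omega=\mathcal Ix$, $g=\mathcal K_{\bar\theta}\omega$ and $p=j\omega+g$. Then $x=\lambda\mathcal I^*p$, so $x_s=-\lambda p$ and $p_s=jx+g_s$. Consequently
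$$(p^2+jx^2/\lambda)_s=2pg_s .$$
At $s=1$ we have $x=0$, $g=0$ and $\omega=\langle x,\mathbf 1\rangle=0$. Integrating from the tip gives $\|p\|_\infty\le2\|g_s\|_1$, and thus
$$j\|\omega\|\le2\|(\mathcal K_{\bar\theta}\omega)_s\| .\tag{12}$$

The operator $\omega\mapsto(\mathcal K_{\bar\theta}\omega)_s$ has a kernel bounded by $1+|\bar q(s)|$, so it is compact on $L^2$. The functions $\omega$ obtained from different basis vectors are $\mathcal M_{\bar\theta}$-orthogonal. If there were infinitely many, their normalizations would converge weakly to zero, contradicting (12).

*Step 2: The pattern nearly belongs to $\mathcal Z^\perp$.* The basis vectors $x_1,\dots,x_d$ of $\mathcal Z$ are continuous and linearly independent. There are thus points $s_1,\dots,s_d$ with $\det(x_i(s_k))\ne0$, and the $x_i$ remain independent on a neighborhood $\Omega$ of these points of measure at most $\eta$. Their Gram matrix on $\Omega$ is invertible, so we can choose coefficients $c_i$ with
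$$x:=S+1_\Omega\sum_ic_ix_i\in\mathcal Z^\perp .$$

*Step 3: A periodic solution stays near $x$.* Choose $P$ so small that $\|e^{-Bt}x-x\|\le\sqrt\eta/2$ on $[0,P]$. Let $w$ be the periodic extension of $\chi'$, where $\chi\in C_c^\infty((1-\eta)P,P)$. Then $w$ has zero mean, and
$$y(t)=w(t)\mathbf 1-\int_0^\infty e^{-Br}\mathbf 1\,w'(t-r)\,dr$$
is a smooth periodic solution of (11). On $[0,(1-\eta)P]$ it equals $e^{-Bt}y(0)$, where
$$y(0)=(1-e^{-BP})^{-1}\mathcal L\chi,\qquad\mathcal L\chi=-\int_0^Pe^{-Br}\mathbf 1\,\chi''(P-r)\,dr .$$

If $\ell$ is orthogonal to the range of $\mathcal L$, then $r\mapsto\langle\ell,e^{-Br}\mathbf 1\rangle$ is affine on $(0,\eta P)$. This function is analytic for $r>0$ and tends to zero at infinity, so it vanishes and $\ell\in\mathcal Z$. The closure of the range therefore contains $\mathcal Z^\perp$, and in particular $(1-e^{-BP})x$.

We may thus choose $\chi$ with $\|y(0)-x\|\le\sqrt\eta/2$. Then $\|y(t)-x\|^2\le\eta$ on $[0,(1-\eta)P]$. The inequality $Sy\ge1/2$ can fail only where $t>(1-\eta)P$, where $s\in\Omega$, or where $|y-x|>1/2$. By Chebyshev's inequality, the union of these sets has measure at most $6\eta P$. Doubling $w$ and replacing $\eta$ by $\eta/6$ completes the proof. ∎

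## IV. Feedback Control

### A. Exact Shape Assignment for the Rigid-link Model

The following result answers P1. The input alternates between short bursts, selected from the measured configuration, and periods of rest. The set $\mathcal O$ can encode joint limits and obstacles.

**Proposition 6** (*Exact shape assignment*). *Consider (1) under Assumption 1. Let $\mathcal O\subset\mathbb R^n$ be open and connected, and let $q_0,q_\star\in\mathcal O$. There is $\phi_0$ such that, for every constant $\phi\ge\phi_0$, some smooth compactly supported input $\tau$ has the following property: the solution starting from the locked state at $q_0$ keeps its configuration in $\mathcal O$ and converges exponentially to the locked state at $q_\star$.*

*Proof.* *Step 1: Polygonal paths.* Call a segment in $\mathcal O$ admissible if it is parallel to $\mathbf 1$ or contained in $\mathcal G$. Given $q\in\mathcal O$, Proposition 4 provides an arbitrarily small $t$ with $q+t\mathbf 1\in\mathcal G$. For all $x$ in a small closed ball about $q$, the polygon
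$$q\ \to\ q+t\mathbf 1\ \to\ x+t\mathbf 1\ \to\ x\tag{13}$$
is admissible. The classes of points joined by admissible polygons are therefore open, and $\mathcal O$ is a single class.

Join $q_0$ to $q_\star$ and append (13) with $q=q_\star$. We obtain a closed ball $\mathcal B$ about $q_\star$ and polygons $\Gamma_x$ from $q_0$ to $x\in\mathcal B$. They have a fixed number $n_s$ of sides, and their vertices depend continuously on $x$.

For each side, let $D$ be the compact set of its displacement vectors as $x$ varies. Let $X\subset\mathcal O$ be a compact neighborhood of all its positions. By Proposition 4, we can choose $X$ so that $D\subset\mathcal J(q)$ for every $q\in X$.

*Step 2: Continuous choice of bursts.* Fix $\eta>0$. For each $(q,d)\in X\times D$, some $\psi$ satisfies $J(q,\psi)=d$, and the same $\psi$ gives an error below $\eta$ at nearby pairs. Take a finite subcover, with functions $\psi_l$ and a subordinate continuous partition of unity $\chi_l$. Translate the $\psi_l$ so that they have disjoint supports in an interval $(0,T_b)$. Then
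$$\psi_{q,d}=\sum_l\sqrt{\chi_l(q,d)}\,\psi_l\qquad\text{satisfies}\qquad|J(q,\psi_{q,d})-d|\le\eta .$$
Below, the constants in $O(\cdot)$ may depend on $\eta$, but not on $\phi$, $x$ or the cycle.

*Step 3: One cycle.* Let $K_0=1+(1+\sup|\nabla U|)/\sigma_0$, where the supremum is over all pressures and a compact neighborhood of all the sets $X$. Suppose that at a time $t_0$
$$\bar q:=q(t_0)\in X,\qquad|\dot q|+\phi|z|\le K_0 .\tag{14}$$
Let $y,w$ be given by (9) at $\bar q$ with $\psi=\psi_{\bar q,d}$. Apply
$$\tau(t)=\phi^{3/2}\,w\big(\phi(t-t_0)\big),\qquad0\le t-t_0\le T_b/\phi .$$

Put $\kappa=\phi^{-1/2}$, $q=\bar q+\kappa Y$ and $z=\kappa Z$. In the fast time $\phi(t-t_0)$, the model becomes
$$
\begin{aligned}
&M(\bar q+\kappa Y)Y''+\sigma_1Z'+\sigma_2Y'+\kappa\,\mathcal C(q,Y')Y'+\kappa^2\sigma_0Z+\kappa^3\nabla U=w\mathbf 1,\\
&Z_i'=Y_i'-\kappa\sigma_0|Y_i'|Z_i/\rho(Y_i'/\kappa).
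\end{aligned}
$$
Since $\rho\ge\mu_C$, on bounded sets this is an $O(\kappa)$ perturbation of the linear system (9) together with $Z'=Y'$. The initial values of $Y,Y',Z$ are $O(\kappa)$ by (14). Gronwall's inequality gives
$$|Y-y|+|Y'-y'|+|Z-y|=O(\kappa)\quad\text{on }[0,T_b].$$
The form of $\rho$ also gives
$$\sup_{r\in\mathbb R}|r|\,\big|1/\rho(r/\kappa)-1/\mu_C\big|=O(\kappa).$$
By (2) and (10), the burst changes $\xi$ by $\phi^{-1}[J(\bar q,\psi_{\bar q,d})+O(\kappa)]$.

At the end of the burst $y=y'=0$, so $|\dot q|+\phi|z|=(|Y'|+|Z|)/\kappa=O(1)$. Now set $\tau=0$. By Proposition 2, a rest of fixed duration, independent of $\phi$, restores the inequality in (14) and changes $\xi$ by $O(\phi^{-2})$. The increment $\delta\xi$ over the whole cycle thus satisfies
$$|\phi\,\delta\xi-d|\le\eta+O(\kappa).\tag{15}$$
Throughout the cycle, $|q-\bar q|+|q-\xi|=O(\kappa)$.

*Step 4: Exact arrival.* Perform $\lfloor\phi\rfloor$ cycles for each side of $\Gamma_x$, with $d$ equal to its displacement vector. Afterwards keep $\tau=0$. The initial locked state satisfies (14). Summing (15) shows that, as long as the cycles start in the respective sets $X$, the configuration deviates from the corresponding point of $\Gamma_x$ by at most $n_s\eta+O(\kappa)$.

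The sets $X$ were fixed before $\eta$. Choose $\eta$ small, and then $\phi$ large. By induction, every cycle satisfies (14) and the motion remains in $\mathcal O$. By Proposition 2, it converges exponentially to a locked state at some $q_\infty(x)$, with $|q_\infty(x)-x|$ smaller than the radius of $\mathcal B$.

The number and durations of the cycles do not depend on $x$, and each burst depends continuously on $(\bar q,d)$. Hence $q_\infty$ is continuous. The map $x\mapsto q_\star+x-q_\infty(x)$ sends $\mathcal B$ into itself, so Brouwer's theorem gives an $x$ with $q_\infty(x)=q_\star$. ∎

**Remark 1** (*Stiffness*). By (1), a small quasi-static displacement $\delta q$ along a ray from the locked state requires, to first order, the external moment
$$[\nabla^2U(q_\star)+\sigma_0\phi I_n]\,\delta q+\frac{\sigma_0}{\mu_S}\big(\partial_iU(q_\star)\,|\delta q_i|\big)_{i=1}^n .$$
The stiffness is therefore $\sigma_0\phi I_n$, up to terms bounded independently of the pressure. Since every $\phi\ge\phi_0$ is allowed in Proposition 6, the stiffness level can be chosen in a half-line without changing the final shape.

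### B. Tracking Control of the Rod

Let $q_d:[0,T]\to L^2$ be a Lipschitz reference motion. We call it *feasible* if some measurable scalar function $u_0$ satisfies
$$|\dot q_d+\nabla V(q_d)-u_0(t)\mathbf 1|\le1\quad\text{a.e. on }[0,1]\times[0,T].\tag{16}$$

The controller vibrates the rod so that each part moves *away* from its target for most of the time. Friction then pushes it toward the target, while the viscous force of the vibration averages out.

Let $\Pi$ be the orthogonal projection onto step functions with $n_c$ equal cells. A *library* is a finite list of entries $(S,\bar\theta,r,w)$, each consisting of a sign pattern, an angle profile, a radius and a periodic waveform. At the sampling time $t_k=kh$, compute
$$S_k=\operatorname{sign}\Pi\big(q(t_k)-q_d(t_k)\big),$$
with $\operatorname{sign}0=1$. Select an entry with $S=S_k$ and $\|\theta(t_k)-\bar\theta\|_\infty<r$, and apply
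$$u(t)=\bar u_k+\frac1\eta\,w\Big(\frac{t-t_k}\varepsilon\Big),\qquad\bar u_k=\frac1h\int_{t_k}^{t_{k+1}}u_0,\qquad t\in[t_k,t_{k+1}).\tag{17}$$
The feedback measures only the angle profile.

**Proposition 7** (*Tracking*). *Fix a Lipschitz curve $q_d:[0,T]\to L^2$ and $\Lambda,\delta>0$. There are $\eta$, $n_c$, a library, $h$ and $\varepsilon_0>0$ with the following property. Suppose that $\varepsilon\le\varepsilon_0$, that $a_1,a_2,\|q(0)\|,E(0)\le\Lambda$, and that (16) holds. Then the closed loop (3), (17) is well defined and*
$$\|q(t)-q_d(t)\|\le e^{(a_1-a_2)t}\|q(0)-q_d(0)\|+\delta,\qquad0\le t\le T.\tag{18}$$
*Moreover, $|u|$ and $E$ are bounded independently of $\varepsilon$.*

*Proof.* Assume $\delta\le1$, and put
$$R=(1+e^{\Lambda T})(\Lambda+\max\|q_d\|)+2 .$$
We argue up to the first time at which $\|q\|=R$. Estimate (18) will show that this time is not reached.

We choose $\eta$, $h$ and $\varepsilon_0$ small, in this order, with $T/h$ an integer. Constants $C$ depend only on $j,\Lambda,T,q_d$. Constants $C_\eta$ may also depend on $\eta$ and the library, but not on $h$ or $\varepsilon$.

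*Step 1: The library.* Let $f=\dot q_d+\nabla V(q_d)-u_0\mathbf 1$. Then $|f|\le1$, and hence $|u_0|\le C$. Choose $n_c$ so that
$$\int_0^T\|f-\Pi f\|\le\eta .$$
One choice works for all $a_1,a_2\le\Lambda$ and all $u_0$, because $\Pi\mathbf 1=\mathbf 1$ and the functions $\dot q_d$, $q_d$, $\nabla G(q_d)$ are fixed.

The set $\Theta=\{\mathcal Iq:\|q\|\le R\}$ is compact in $C[0,1]$. For each of the $2^{n_c}$ step patterns $S$ and each $\bar\theta\in\Theta$, take $w,y,P$ from Proposition 5, and set
$$r=\frac{\eta}{1+\max\|y'\|}.$$
For each $S$, finitely many of the open balls with center $\bar\theta$ and radius $r$ cover $\Theta$. The corresponding entries form the library.

*Step 2: A priori bounds.* We have $|u|\le C_\eta$, so (7) gives $\varepsilon\dot E+\frac12\|v\|^2\le C_\eta$ and then $E\le C_\eta$. For $\varepsilon\le h$, it follows that on each sampling interval
$$\int_{t_k}^t\|v\|^2\le C_\eta h,\qquad\|q(t)-q(t_k)\|\le C_\eta h.\tag{19}$$
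For small $h$, the selected entry therefore satisfies $\|\theta(t)-\bar\theta\|_\infty\le2r$ throughout the interval.

*Step 3: Friction follows the pattern.* Let $\tilde v=v-\eta^{-1}y((t-t_k)/\varepsilon)$ and $\tilde\omega=\mathcal I\tilde v$. Subtracting $\eta^{-1}$ times (11) from (3) gives
$$\varepsilon\mathcal I^*[\mathcal M_\theta\dot{\tilde\omega}+Q_\theta(\omega)]+\tilde v=\bar u_k\mathbf 1-F-\nabla V(q)-\eta^{-1}\mathcal I^*(\mathcal M_\theta-\mathcal M_{\bar\theta})\mathcal Iy' .$$
By (6) and the choice of $r$, the last term has norm at most $4$. The right-hand side thus has norm at most $C$. Test with $\tilde v$, and use $\|\omega\|+\|\tilde\omega\|\le C_\eta$:
$$\frac\varepsilon2\frac d{dt}\langle\mathcal M_\theta\tilde\omega,\tilde\omega\rangle+\|\tilde v\|^2\le C\|\tilde v\|+\varepsilon C_\eta .$$
For small $\varepsilon$ this yields $\int_{t_k}^{t_{k+1}}\|\tilde v\|^2\le Ch$.

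In $[0,1]\times[t_k,t_{k+1}]$, the set where $|\tilde v|\ge1/\eta$ therefore has measure at most $C\eta^2h$. By Proposition 5, the set where $S_ky<1$ has measure at most $\eta(h+\varepsilon P)\le2\eta h$. Outside these two sets $S_kv>0$, and thus $F=S_k$. By the Cauchy–Schwarz inequality,
$$\int_{t_k}^{t_{k+1}}\|F-S_k\|\le C\sqrt\eta\,h .\tag{20}$$

*Step 4: The sampled error.* Integrate (3) over the sampling interval. The inertial term contributes at most $\varepsilon C_\eta$, by (8). The same bound holds for the oscillating part of $u$, because $w$ has zero mean. With $e_k=q(t_k)-q_d(t_k)$, estimates (19) and (20) give
$$e_{k+1}-e_k=-hS_k-\int_{t_k}^{t_{k+1}}f-h\big[\nabla V(q(t_k))-\nabla V(q_d(t_k))\big]+\zeta_k,$$
where
$$\|\zeta_k\|\le C\sqrt\eta\,h+C_\eta(h^2+\varepsilon)\le C\sqrt\eta\,h$$
for small $h$ and $\varepsilon\le h^2$. In particular, $\|e_{k+1}-e_k\|\le Ch$.

The choice of $S_k$ and the bound $|f|\le1$ imply
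$$\langle e_k,S_k\rangle=\|\Pi e_k\|_1\ge|\langle e_k,\Pi f\rangle| .$$
By (5), the inner product of $e_k$ with the difference of gradients is at least $(a_2-a_1)\|e_k\|^2$. Hence, for $h\le\sqrt\eta$,
$$\|e_{k+1}\|^2\le e^{2(a_1-a_2)h}\|e_k\|^2+C\sqrt\eta\,h+C\int_{t_k}^{t_{k+1}}\|f-\Pi f\| .$$
Iterating gives
$$\|e_k\|^2\le e^{2(a_1-a_2)t_k}\|e_0\|^2+C\sqrt\eta .$$
Together with (19), this proves (18) when $\eta$, and then $h$, are small enough. ∎

Condition (16) cannot be relaxed for inputs of moderate energy.

**Proposition 8** (*Necessity*). *Fix $a_1,a_2$. Consider a sequence of solutions of (3) with $\varepsilon\to0$, bounded $E(0)$, and $\varepsilon\int_0^Tu^2\to0$. If they converge in $C([0,T];L^2)$ to a Lipschitz curve $q_d$, then $q_d$ is feasible. Conversely, every feasible curve is such a limit.*

*Proof.* By (7),
$$\frac d{dt}(\varepsilon E+V)+\tfrac12\|v\|^2\le\tfrac12u^2 .$$
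Since $V\ge0$, both $\varepsilon^2\sup E$ and $\varepsilon\int\|v\|^2$ tend to zero. By (8), the integral of the inertial term over any time interval tends to zero in $L^2$.

The set $\mathcal A=\{x\in L^2:\operatorname{ess\,sup}x-\operatorname{ess\,inf}x\le2\}$ is closed and convex, and it contains $u\mathbf 1-F$. Passing to the limit in (3) shows that the mean of $\dot q_d+\nabla V(q_d)$ over every time interval belongs to $\mathcal A$. By Lebesgue differentiation, so does its value at almost every time. Take $u_0(t)$ to be the midpoint of its essential range.

For the converse, apply Proposition 7 starting from rest at $q_d(0)$. For each $\delta$ the input is bounded independently of $\varepsilon$, so a diagonal sequence satisfies $\varepsilon\int u^2\to0$. ∎

### C. Reaching and Locking a Shape of the Rod

We say that an input *locks the rod within $\delta$ of $q_\star$* if, from some time on, $u=0$ and $\|q(t)-q_\star\|\le\delta$, and if $q(t)$ converges in $L^1$. The tangent angle and the centerline are then uniformly within $\delta$ of their targets.

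**Proposition 9** (*Reachable locked shapes*). *Let the rod start from rest at $q_0\in L^2$, and let $\delta>0$.*

*(a) (Light rod.) Fix $a_2>a_1$ and a strictly lockable $q_\star$. For all sufficiently small $\varepsilon$, some input locks the rod within $\delta$ of $q_\star$.*

*(b) (High pressure.) Fix the mass, and let $\alpha_1$ and $\alpha_2>0$ be bounded functions of the pressure. Let $q_0\in L^\infty$, and let $q_\star$ be strictly lockable at a pressure level $\phi_\star$. For every sufficiently large $\phi$, some input locks the rod within $\delta$ of $q_\star$, with the pressure level held at $\phi$ for a finite time and at $\phi_\star$ thereafter.*

*Proof.* (a) The constant curve $q_d=q_\star$ is feasible with $u_0=0$. Apply Proposition 7 with a long horizon $T$ and a small tolerance. Then $\|q(T)-q_\star\|$ is as small as we wish, and $\varepsilon E(T)\to0$ as $\varepsilon\to0$. Set $u=0$ and apply Proposition 3(a).

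(b) Lockability and (5) imply $q_\star\in L^\infty$. Let $q_d$ interpolate linearly from $q_0$ to $q_\star$ in time $T=1+2\|q_\star-q_0\|_\infty$, so that $|\dot q_d|\le1/2$. By (4), the parameters $\varepsilon,a_1,a_2$ tend to zero as $\phi\to\infty$. For large $\phi$, the curve is therefore feasible with $u_0=0$, and $q_\star$ is lockable.

Proposition 7 makes $\varepsilon E(T)+\|q(T)-q_\star\|^2$ as small as we wish. Set $u=0$ and wait one unit of time. By Proposition 3(b), $E+\|q-q_\star\|^2$ is then also as small as we wish. Switch the pressure level to $\phi_\star$, and apply Proposition 3(a) with the parameters of that level. ∎

No shape outside the lockable set is an equilibrium with released tendons, so the set of targets in Proposition 9 is optimal up to the case of equality in Definition 1. In (b), every bounded curvature profile is allowed once $\phi_\star$ is large enough.

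### D. Discussions

1) *Inertia and dry friction are both needed.* Take the gravitational potential of [1], for which $\nabla G$ is constant in $s$. Without dry friction, and with $a_2>0$, every equilibrium under a constant input is a circular arc. With dry friction but $\varepsilon=0$, all cross-sections obey the same scalar equation
$$\dot q+\operatorname{Sign}\dot q\ni u-a_1\sin\theta(1,t)-a_2q .$$
Its solutions are unique, so an initially straight rod remains an arc under every input. The massless model thus misses all the nonuniform shapes obtained above, even though they appear at arbitrarily small positive inertia.

2) *Model information.* The library in Proposition 7 depends on $a_1,a_2$ only through the bound $\Lambda$. When $u_0=0$, the feedback needs no further knowledge of these coefficients. In Proposition 6, any $x\in\mathcal B$ gives approximate arrival at $x$, whereas the fixed point that gives exact arrival depends on the full model.

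3) *Cost and scope.* For a fixed robot, the vibration frequency grows like $\phi$. The tendon moment grows like $\phi^{3/2}$ for the chain and like $\phi$ for the rod, and the chain maneuver lasts a time of order $\phi$. The high-pressure statements use the modeling assumption of [1] that viscous friction is proportional to $\phi$. Actuator dynamics and self-contact are neglected. A real vacuum is limited by the ambient pressure, and our proofs do not decide whether a particular prototype lies beyond the thresholds.

## V. Concluding Remarks

In the planar models studied here, a single tendon pair does not confine a jammed robot to circular arcs. At sufficiently high pressure, the rigid-link LuGre model can be steered exactly to any prescribed locked shape. For the rod, in the limit of small normalized inertia and under inputs of moderate energy, dry friction provides precisely the authority of a bounded distributed actuator.

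Three questions remain open: how the thresholds grow with the required spatial resolution, whether every lockable shape can be approached at fixed mass and fixed pressure, and whether the results extend to spatial rods. We have not tested the controllers experimentally.
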